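# Heterogeneity Lowers the Computational Cost of Variable Selection in Ultra-high Dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for jointly selecting $s$ of $p$ covariates rest either on a combinatorial search or on strong design conditions. We show that heterogeneity across quantile levels offers a third route. Consider a linear quantile model on an interval of levels, with bounded covariates and $\ell_1$-bounded coefficients. Suppose the active coefficient functions, integrated over a grid, are linearly independent with a margin of order $\sqrt{\log p/n}$, up to polynomial factors in the model parameters. Then the active set can be recovered exactly in time linear in $p$. The only further design condition is an eigenvalue bound for the active covariates together with any one other covariate. No density or moment condition is placed on the response.

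More generally, fix the model parameters and let $n=p^{o(1)}$. Suppose that every individual signal and $r$ singular values of the coefficient matrix are far above $\sqrt{\log p/n}$, and that the eigenvalue bound allows $s-r+1$ other covariates. Then time $p^{\lceil (s-r+1)/2\rceil+o(1)}$ suffices. When this exponent exceeds one, the average-case $k$-SUM conjecture implies that it is optimal in the worst case, even for sure screening, and that the scale $\sqrt{\log p/n}$ is sharp.

**Keywords:** Computational lower bound; Heterogeneity; Quantile regression; Ultra-high dimensional data; Variable screening.

## 1 Introduction

Ultra-high dimensional covariates are often strongly dependent, and their effects often change from one part of the response distribution to another. Quantile regression over an interval of levels describes such effects (Belloni and Chernozhukov (2011); Zheng, Peng and He (2015)). To account for dependence as well, Qu, Hao and Sun (2022) proposed minimizing a composite check loss under a bound on the number of nonzero rows of the coefficient matrix. They established sure screening for the minimizer and approximated it by iterative hard thresholding. Their guarantee for the iteration requires a restricted condition number below 1.22.

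This tension runs through the subject. Best subset selection tolerates dependence (Guo, Zhu and Fan (2020); Chen and Lee (2023)), but may have to examine about $p^s$ models. Convex and folded concave methods are fast, but their theory uses restricted eigenvalue or stronger conditions (Zheng, Peng and He (2015); Tan, Wang and Zhou (2022); Jacobson, Ham and Sherwood (2026)). For mean regression there is good evidence that some such restriction is unavoidable (Zhang, Wainwright and Jordan (2014); Foster, Karloff and Thaler (2015); Gupte, Vafa and Vaikuntanathan (2024)). In these guarantees, heterogeneity does nothing to reduce the search.

Qu, Hao and Sun (2022) write the quantile process as a row-sparse matrix, and a matrix has a rank. The active rows have rank one in a location model and rank at most two in a location-scale model. They have rank $s$ when the effect profiles are linearly independent. This article shows that the rank governs the cost of selection.

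Our contribution has three parts. All of them assume a linear quantile model with bounded covariates and $\ell_1$-bounded coefficients.

First, we give a linear programming method that selects exactly the active covariates whenever they can be isolated, $k$ at a time, by contrasts across levels. It needs a contrast signal of order $\sqrt{s\log p/n}$ and an eigenvalue bound for the active covariates plus $k$ others. For $k=1$, this bound is a quantitative form of identifiability.

Second, with a signal larger by polynomial factors, we reduce the dependence of the running time on $p$ to about $p^{\lceil k/2\rceil}$. Rank $r$ permits $k=s-r+1$.

Third, under the average-case $k$-SUM conjecture, this exponent is optimal in the worst case for $k\ge3$. For fixed $s\geq3$ and $n=p^{o(1)}$, the cost on suitable designs falls from nearly $p^{\lceil s/2\rceil}$ to $p^{1+o(1)}$ as the heterogeneity grows from a small to a large multiple of $\sqrt{\log p/n}$.

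The idea that rank helps comes from signal processing with multiple measurement vectors. There, the MUSIC method handles full rank (Schmidt (1986); Feng and Bresler (1996); Davies and Eldar (2012)). Its extensions handle rank $r$ once $s-r$ active indices have been found by other means (Kim, Lee and Ye (2012); Lee, Bresler and Junge (2012)), which by enumeration costs $p^{s-r+1}$. These methods read the signal subspace from many observed responses, or from responses with little noise. We observe one response per subject, and the informative directions may be of root-$n$ size against noise of order one.

Lower bounds from $k$-SUM are known for worst-case sparse approximation (Har-Peled, Indyk and Mahabadi (2018); Gupte and Vaikuntanathan (2021)). Ours holds in a correctly specified, identifiable statistical model, and it matches an upper bound.

Section 2 defines the signal and constructs working responses. Section 3 gives two algorithms, and Section 4 states their properties and the lower bound. Section 5 contains an example and Section 6 concludes. The proofs are in the Supplementary Material that follows.

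## 2 Methodology

### 2.1 Some Preliminaries

Let $X=(1,x_1,\ldots,x_p)^\top$, and let $Q_Y(\tau|X)$ be the conditional $\tau$th quantile of $Y$. We assume
$$Q_Y(\tau|X)=X^\top\beta_\tau,\qquad \tau\in\Theta=[\tau_0,\tau_K]\subset(0,1).\tag{1}$$
The active set is $M^\star=\{j\ge1:\beta_{\tau,j}\ne0\text{ for some }\tau\in\Theta\}$, and $s=|M^\star|$. We observe $2n$ independent copies of $(X,Y)$, split into two halves.

Fix a grid $\tau_0<\cdots<\tau_K$, and define $B\in\mathbb R^{(p+1)\times K}$ by
$$B_{jl}=\int_{\tau_0}^{\tau_l}\beta_{\tau,j}\,d\tau .$$
Let $\mu_1\ge\cdots\ge\mu_s$ be the singular values of the rows indexed by $M^\star$, padded with zeros if $K<s$. Put $b_{\min}=\min_{j\in M^\star}\max_l|B_{jl}|$.

Throughout, $K\le n\le p$, $p\ge3$, $1\le k\le s$ and $\nu_n=\sqrt{\log p/n}$. For a vector $v$, we write $v_A$ for the vector whose entries outside $A$ are set to zero. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$. Running times count operations on numbers of $O(\log p)$ bits. All tolerances below are inverse polynomial in $n$ relative to the scale of the data, and we suppress rounding errors.

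### 2.2 Exposure by Contrasts across Levels

For $c\in\mathbb R^K$, the vector $Bc$ is a weighted integral of $\beta_\tau$. If the coefficient functions have different shapes, a suitable $c$ cancels most of them. We define the *exposure of order $k$* as
$$\sigma_k=\min_{\emptyset\ne A\subset M^\star}\ \max\big\{\|(Bc)_A\|_\infty:\ \|c\|_1\le1,\ \|(Bc)_A\|_0\le k\big\}.\tag{2}$$
Thus, whichever active covariates remain to be found, some contrast involves at most $k$ of them and gives one of them a coefficient of size at least $\sigma_k$. The contrast is unknown.

**Proposition 1.**

*(i) $\sigma_1\le\cdots\le\sigma_s=b_{\min}$.*

*(ii) For $1\le r\le s$, $\ \sigma_{s-r+1}\ge\min\{b_{\min},\,\mu_r/\sqrt{sK}\}$. In particular, $\sigma_1\ge\mu_s/\sqrt{sK}$.*

*(iii) If $b_{\min}>0$ and $M^\star$ splits into groups of size at most $k$ whose row spaces in $B$ form a direct sum, then $\sigma_k>0$.*

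Part (iii) shows that exposure is finer than rank. If the covariates come in pairs, with one profile per pair and independent profiles across pairs, then $k=2$ is enough although $s-r=s/2$.

### 2.3 Working Responses

On the first half of the data, for $l=0,\ldots,K$, minimize the average check loss $\rho_{\tau_l}(Y-X^\top b)$ over $\|b\|_1\le R$ to within $R\nu_n$. Here $\rho_\tau(u)=u\{\tau-I(u<0)\}$. Let $\hat Q_l=X^\top\hat b_l$ be the fitted function. On the second half, form
$$Z_l=\{\tau_l\hat Q_l-(\hat Q_l-Y)_+\}-\{\tau_0\hat Q_0-(\hat Q_0-Y)_+\},\qquad l=1,\ldots,K.\tag{3}$$
These are the generated responses of interquantile expectation and expected shortfall regression (Barendse (2020); He, Tan and Zhou (2023)).

Let $\mathbb X$ and $\mathbb Z$ be the matrices of covariates and working responses on the second half, each divided by $\sqrt n$. Set
$$\hat\Sigma=\mathbb X^\top\mathbb X,\qquad\hat\Gamma=\mathbb X^\top\mathbb Z,\qquad\eta=35R\nu_n .$$

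The pilot $\hat b_l$ may select entirely wrong covariates. This does not matter, because the bias of (3) is a difference of *excess check losses*. Those are $O(R\nu_n)$ for every bounded design. Lemma 1 below turns this into the bound $\|\hat\Gamma-\hat\Sigma B\|_{\max}\le\eta$.

## 3 Computational Algorithms

### 3.1 Selection by Linear Programming

Let $F$ be the set of covariates selected so far. For $j\notin F$, define
$$U(j|F)=\max_{T\ni j,\ |T|\le k}\ \sup\big\{u_j:\ \operatorname{supp}(u)\subset\{0\}\cup F\cup T,\ \|c\|_1\le1,\ \|\hat\Sigma u-\hat\Gamma c\|_\infty\le\eta\big\}.\tag{4}$$
The inner problem is a linear program in $(u,c)$. Its last constraint is that of the Dantzig selector (Candès and Tao (2007)), but the response $\mathbb Zc$ is also being chosen.

**Algorithm 1.**

*Step 1.* Set $F=\emptyset$.

*Step 2.* Stop and return $F$ if, for every $l$, some $u$ supported on $\{0\}\cup F$ satisfies $\|\hat\Sigma u-\hat\Gamma e_l\|_\infty\le\eta$. Also stop if $|F|=n$.

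*Step 3.* Add a maximizer of $U(j|F)$ to $F$, and return to Step 2.

Apart from the grid, the only inputs are $R$ and $k$.

### 3.2 A Faster Search

The second algorithm also takes as inputs $s$, the eigenvalue bound $\phi$ of Section 4, a lower bound $\sigma$ for $\sigma_k$, and a number $\theta\in(0,1]$. Put
$$h=\lceil k/2\rceil,\quad\kappa=\sqrt{6s/\phi},\quad\gamma=\sqrt\phi/2,\quad\delta=\frac{\theta\gamma}{8kK},\quad L=(3p/\delta)^h .$$

It first rescales the contrasts so that weak and strong directions are estimated with comparable accuracy. For this it uses a barycentric spanner (Awerbuch and Kleinberg (2008)). It then looks for a sparse combination of covariates near the estimated signal space, by meeting in the middle (Horowitz and Sahni (1974)) with the hash functions of Datar et al. (2004).

**Algorithm 2.** Start from $F=\emptyset$. Perform at most $s$ rounds of the following steps, and stop if a round adds nothing.

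*Step 1.* Let $W$ be the residual of $\mathbb X$ after projection on its columns in $\{0\}\cup F$. Put $\Gamma_F=W^\top\mathbb Z$.

*Step 2.* Let $\Lambda$ be $\Gamma_F$ stacked on $\sigma I_K$. Start from $H=\sigma I_K$. While some entry $(i,l)$ of $\Lambda H^{-1}$ exceeds 2 in absolute value, replace row $l$ of $H$ by row $i$ of $\Lambda$. Then put $c_l=H^{-1}e_l$.

*Step 3.* For each $l$, minimize $\|Wb\|_2^2-2b^\top\Gamma_Fc_l$ over $\|b\|_1\le3\kappa^2$ to within $\delta^2/2$. Call the result $\tilde b_l$. Put $\hat V=W(\tilde b_1,\ldots,\tilde b_K)$ and
$$\Omega=\{I_n+\hat V\hat V^\top/(K\delta^2)\}^{-1/2},\qquad D(v)=\|\Omega Wv\|_2 .$$

*Step 4.* If $k=1$, add to $F$ any one covariate $j\notin F$ with $D(e_j)<\gamma$. If $k\ge2$, repeat the following trial up to $\lceil2^{k+1}(2L)^\theta\log p\rceil$ times.

- Color each covariate outside $F$ red or blue by a fair coin.
- List all vectors $v'$ supported on at most $h$ red indices, with one marked entry equal to 1 and the others in $\delta\mathbb Z\cap[-1,1]$. Here $\delta\mathbb Z$ means the integer multiples of $\delta$.
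- List all vectors $v''$ supported on at most $k-h$ blue indices, with entries in the same grid.
- Hash the points $\Omega Wv'$ and $-\Omega Wv''$ by $m=\lceil\log_2L\rceil$ independent maps $z\mapsto\lfloor g^\top z/\gamma+u\rfloor$, where $g\sim N(0,I_n)$ and $u\sim\mathrm{Unif}(0,1)$.
- Go through the pairs $(v',v'')$ that agree in all $m$ values. At the first pair with $D(v'+v'')<\gamma$, add its marked index to $F$ and end the round.

## 4 Theoretical Properties

### 4.1 Exact Selection

Let $\Sigma=E(XX^\top)$. We use three conditions.

**(C1)** $\max_j|x_j|\le1$ almost surely, and $\sup_{\tau\in\Theta}\|\beta_\tau\|_1\le R$.

**(C2)** $\lambda_{\min}(\Sigma_{SS})\ge\phi>0$ for every $S=\{0\}\cup M^\star\cup T$ with $|T|\le k$.

For $k=1$, condition (C2) says nothing about dependence among inactive covariates. Its qualitative form is necessary, apart from constant covariates. Indeed, a nonconstant inactive covariate that is an affine function of the active ones can replace one of them in (1).

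**(C3)** $n\ge120\,ks\log(p)/\phi$.

The conditional law of $Y$ may have atoms, gaps and arbitrarily heavy tails.

**Theorem 1** (Exact Selection). *Suppose that (1) and (C1)–(C3) hold, and put*
$$\lambda=\frac{245R}{\phi}\sqrt{\frac{s\log p}{n}} .$$
*With probability at least $1-3/p$, both of the following hold.*

*(i) For every $F\subset M^\star$ and $j\notin M^\star$, $\ U(j|F)\le\lambda$.*

*(ii) If $\sigma_k>\lambda$, Algorithm 1 returns exactly $M^\star$. After the pilot fits, it solves at most $sp^k+(s+1)K$ linear programs, each with $O(s+K)$ variables and $O(p)$ constraints.*

Part (i) needs no signal condition, so adding only covariates whose utility exceeds $\lambda$ gives no false selections. Under (ii), refitting quantile regression on the selected set gives the oracle estimator at all levels.

If the conditional quantiles are bounded by one, we may take $R=\sqrt{(s+1)/\phi}$. Let $\log p=O(n^{\xi_0})$, $s=O(n^{\xi_1})$ and $\sigma_k\asymp n^{-\xi_2}$, with $k$ and $\phi$ fixed. Theorem 1 then applies when $\xi_1+\xi_2<(1-\xi_0)/2$. This is one of the two inequalities that Qu, Hao and Sun (2022) impose for their combinatorial estimator. Their signal is an $L_2$ norm and is at least as large as $\sigma_k$, so our signal assumption is the stronger one.

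### 4.2 Running Time

**Theorem 2** (Running Time). *There is an absolute constant $C_1$ with the following property. Suppose that (1) and (C1)–(C3) hold, and that*
$$\sigma_k\ \ge\ \sigma\ \ge\ C_1\,\frac{k^2K^3s^{3/2}R}{\theta^2\phi^{5/2}}\sqrt{\frac{\log p}{n}} .\tag{5}$$
*Then Algorithm 2 returns exactly $M^\star$ with probability at least $1-4/p$. Its expected running time, including the pilot fits, is at most*
$$p^{(1+\theta)\lceil k/2\rceil}\,n^{O(k)} .$$
*For $k=1$ the running time is at most $p\,n^{O(1)}$.*

The parameters $s$, $K$ and $1/\phi$ may grow with $n$. The proof is unchanged if $s$ is replaced by an upper bound in the algorithm, in (C3) and in (5).

**Corollary 1.** *Fix $s,K,R,\phi$ and $r\le s$, and let $n=p^{o(1)}$ with $n/\log p\to\infty$. Suppose that (1), (C1) and (C2) hold with $k=s-r+1$. If $\min(b_{\min},\mu_r)\ge a_n\nu_n$ for a known sequence $a_n\to\infty$, then $M^\star$ can be recovered with probability tending to one in expected time*
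$$p^{\lceil(s-r+1)/2\rceil+o(1)} .$$
*For $r=s$ it suffices that $\mu_s\ge C\nu_n$, where $C=C(s,K,R,\phi)$.*

### 4.3 A Matching Lower Bound

We use the average-case $k$-SUM conjecture; see Dinur, Keller and Klein (2021) and Agrawal et al. (2024). We state it for $k$ lists.

**Conjecture $\mathrm H_k$.** *Let $a_0$ and $a_{i,j}$, for $i\le k$ and $j\le N$, be independent uniform residues modulo $N^k$. For each $\epsilon>0$, a randomized algorithm running in time $O(N^{\lceil k/2\rceil-\epsilon})$ finds indices with $\sum_ia_{i,j_i}\equiv a_0$ only with probability tending to zero.*

**Theorem 3** (Computational Lower Bound). *Fix $3\le k\le s<K$, the grid, and $\epsilon\in(0,1/2)$, and assume $\mathrm H_k$. Let $n=p^{o(1)}$ with $n/\log p\to\infty$. There are $\phi,c>0$, not depending on $p$, with the following property. Let $\mathcal P_p$ be the class of models (1) with $s$ active covariates that satisfy (C1) with $R=k+2$, (C2), and*
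$$b_{\min}\ge c,\qquad\mu_{s-k+1}\ge c,\qquad\mu_s\ge c\sqrt{\log p/n}.$$
*No algorithm can, uniformly over $\mathcal P_p$ and for all large $p$, run in expected time $O(p^{\lceil k/2\rceil-\epsilon})$ and return at most $p^{1-\epsilon}$ covariates that include $M^\star$ with probability at least $1/2$.*

The obstacle is purely computational, since Theorem 1 gives exact selection on $\mathcal P_p$. The constant $\phi$ depends on $\epsilon$. So the exponent in Corollary 1 is the best one that holds for all $\phi>0$. When $k\le2$, that exponent is one, which corresponds to the size of the data.

Now take $k=s$. With $\mu_s\ge c\nu_n$, sure screening cannot be guaranteed in time $p^{\lceil s/2\rceil-\epsilon}$. With $\mu_s\ge C\nu_n$, on the same designs, exact selection takes time $p^{1+o(1)}$. Heterogeneity therefore becomes computationally useful at the scale $\sqrt{\log p/n}$.

## 5 An Example

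Let $s$ be large and $d=\lceil3s/2\rceil$. Draw independent uniform sign vectors $v_1,\ldots,v_p\in\{-1,1\}^d$ and hold them fixed. Put $x_j=\varepsilon v_j(J)$, where $J$ is uniform on $\{1,\ldots,d\}$ and $\varepsilon$ is an independent random sign.

A $d\times m$ random sign matrix with $m\le3d/4$ has least singular value at least $c\sqrt d$, except with probability $2e^{-cd}$ (Rudelson and Vershynin (2009)). If $\log p\le c's$, a union bound shows that, for most draws, (C2) holds with $k=1$ and an absolute constant $\phi$.

Yet *every* $2s$ covariates are linearly dependent. All sparse eigenvalues of order $2s$ vanish, as do all restricted eigenvalues taken uniformly over supports of size $s$.

Use $K=s+1$ cells of equal width $\Delta$, and let
$$Q_Y(\tau|X)=\tau+\frac1s\sum_{j=1}^s(1+x_j)I(\tau>\tau_j).$$
This function is increasing in $\tau$, and (C1) holds with $R=3$. On the active rows, the second difference of columns $j-1,j,j+1$ of $B$ equals $(\Delta/s)e_j$, where column 0 is zero. Hence $\sigma_1\ge\Delta/(4s)$. For fixed $\Theta$, Algorithm 1 selects exactly in polynomial time once $n\ge Cs^5\log p$.

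## 6 Conclusions

Differences among coefficient functions can take the place of strong design conditions in joint variable selection. Under the conditions of Section 4, linearly independent profiles give an algorithm whose time is linear in $p$. Under the $k$-SUM conjecture, each two lost dimensions of rank cost a further factor $p$ in the worst case.

There are three limitations. The lower bound is conditional, and it concerns the hardest coefficient pattern of each rank rather than every pattern. The powers of $s$, $K$ and $\phi$ in the signal conditions are not claimed to be optimal. Finally, Algorithm 2 is designed to establish the exponent, and we have not studied either algorithm numerically.

## Supplementary Material: Proofs

### S1 Proof of Proposition 1

Monotonicity in (i) is immediate. For $k=s$ the sparsity constraint in (2) is void, so the inner maximum is $\max_{j\in A}\max_l|B_{jl}|$. Its minimum over $A$ is $b_{\min}$.

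For (ii), let $k=s-r+1$ and assume $\mu_r>0$. If $|A|\le k$, the inner maximum is at least $b_{\min}$. Otherwise choose $T\subset A$ with $|T|=k$. The span of the first $r$ right singular vectors contains a unit vector $c$ that annihilates the $r-1$ rows in $M^\star\setminus T$. Then $(Bc)_A$ is supported on $T$ and has Euclidean norm at least $\mu_r$, while $\|c\|_1\le\sqrt K$. Rescaling gives the bound. The last assertion of (ii) uses $b_{\min}\ge\mu_s/\sqrt K$.

For (iii), take $j\in A$. Its row is outside the span of the rows of the other groups. So some $c$ annihilates those rows and has $(Bc)_j\ne0$. ∎

### S2 The Basic Event

Call a vector *admissible* if it is supported on one of the sets $S$ in (C2). Each such set has at most $3s$ elements.

**Lemma 1.** *Under (1) and (C1)–(C3), the following event $\mathcal E$ has probability at least $1-3/p$:*
$$\|\hat\Gamma-\hat\Sigma B\|_{\max}\le\eta,\qquad\|\mathbb Xw\|_2^2\ge\frac\phi2\|w\|_2^2\ \text{ for all admissible }w.\tag{6}$$

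*Proof.* *The pilot.* Fix $l$ and put $\ell_b=\rho_{\tau_l}(Y-X^\top b)-\rho_{\tau_l}(Y-X^\top\beta_{\tau_l})$. Then $|\ell_b|\le2R$ for $\|b\|_1\le R$. Let $P_n$ be the empirical measure of the first half. Symmetrization, contraction and the maximal inequality for Rademacher sums give
$$E\sup_{\|b\|_1\le R}(P-P_n)\ell_b\le2R\sqrt{2\log(2p+2)/n}\le4R\nu_n .$$
By the bounded differences inequality, the supremum exceeds its mean by $5R\nu_n$ with probability at most $p^{-3}$. Also $P_n\ell_{\hat b_l}\le R\nu_n$.

Condition on the first half, and put $\mathcal D_l(X)=E(\ell_{\hat b_l}|X)$. This is nonnegative by (1). With probability at least $1-1/p$,
$$E\,\mathcal D_l(X)\le10R\nu_n\qquad\text{for all }0\le l\le K.\tag{7}$$

*The bias.* Write $Q_\tau=Q_Y(\tau|X)$ and $F_X(y)=P(Y\le y|X)$. Since $Q_t>y$ exactly when $t>F_X(y)$, Fubini's theorem gives, for $\tau<\tau'$,
$$\int_\tau^{\tau'}(Q_t-Q_\tau)\,dt=\int_{Q_\tau}^{Q_{\tau'}}\{\tau'-F_X(y)\}\,dy .$$
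Therefore
$$\int_\tau^{\tau'}Q_t\,dt=\tau'Q_{\tau'}-\tau Q_\tau-E\{(Q_{\tau'}-Y)_+-(Q_\tau-Y)_+\mid X\}.$$
So if the true quantiles were used in (3), the conditional mean of $Z_l$ would be $X^\top Be_l$. Because $\tau q-(q-Y)_+=\tau Y-\rho_\tau(Y-q)$, using the fitted quantiles gives
$$E(Z_l|X)=X^\top Be_l+\mathcal D_0(X)-\mathcal D_l(X).$$

By (7), the variable $x_j(Z_l-X^\top Be_l)$ has mean at most $20R\nu_n$ in absolute value. It is bounded by $5R$. By Hoeffding's inequality, its average over the second half deviates from its mean by more than $15R\nu_n$ with probability at most $2p^{-9/2}$. A union bound over $j$ and $l$ costs at most $1/p$ and proves the first part of (6).

*The eigenvalues.* We use the matrix Chernoff inequality (Tropp (2012)). Take $n$ independent, identically distributed positive semidefinite $m\times m$ matrices of norm at most $a$, whose mean has least eigenvalue at least $\phi$. Their average has least eigenvalue below $\phi/2$ with probability at most $m\exp\{-n\phi/(8a)\}$.

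Here $m,a\le3s$, and there are at most $p^{2k}$ sets $S$. By (C3), the total probability is at most $p^{2k+2}p^{-5k}\le1/p$. ∎

### S3 Proof of Theorem 1

Work on $\mathcal E$, and let $F\subset M^\star$. If $(u,c)$ is feasible in (4), then $w=u-Bc$ is admissible and $\|\hat\Sigma w\|_\infty\le2\eta$. Hence
$$\frac\phi2\|w\|_2^2\le w^\top\hat\Sigma w\le2\eta\sqrt{3s}\,\|w\|_2 ,$$
so that
$$\|u-Bc\|_2\le4\sqrt{3s}\,\eta/\phi\le\lambda.\tag{8}$$
For $j\notin M^\star$ we have $(Bc)_j=0$. This proves (i).

Suppose that $\sigma_k>\lambda$ and that $A=M^\star\setminus F$ is nonempty. By (2), after a change of sign if needed, there are $c$ and $j\in A$ with $\|c\|_1\le1$, $\|(Bc)_A\|_0\le k$ and $(Bc)_j\ge\sigma_k$. The pair $(Bc,c)$ is feasible in (4) with $T=\operatorname{supp}\{(Bc)_A\}$. So $U(j|F)>\lambda$, and by (i) Step 3 adds an active covariate.

The algorithm does not stop while $A$ is nonempty. Otherwise (8) with $c=e_l$ would give $|B_{jl}|\le\lambda$ for all $j\in A$ and all $l$, contradicting $b_{\min}\ge\sigma_k>\lambda$. When $F=M^\star$, the choice $u=Be_l$ meets the stopping rule.

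Finally, only maximal sets $T$ matter in (4), so each use of Step 3 needs at most $p^k$ programs. Step 2 is performed $s+1$ times. ∎

### S4 Proof of Theorem 2

Choose $C_1\geq 1$ so that (5) implies
$$\zeta:=\frac{4K\kappa\eta}{\sigma}\le\frac{\delta^2}{24\kappa^2}\le1.\tag{9}$$

**Lemma 2.** *On $\mathcal E$, let $F\subset M^\star$ and $A=M^\star\setminus F$.*

*(i) If $v$ has at most $k$ nonzero entries and $v_j=1$ for some inactive covariate $j$, then $D(v)\ge\gamma$.*

*(ii) If $A\ne\emptyset$, there is a vector $v^\circ$ supported on at most $k$ indices of $A$, with one entry equal to 1 and the others on the grid of Step 4, such that $D(v^\circ)\le\theta\gamma/2$.*

*Proof.* *Residualization.* By (6), every admissible $w$ satisfies $\|w\|_1\le\kappa\|\mathbb Xw\|_2$. Column $j$ of $W$ is $\mathbb X(e_j-w)$, where $w$ is supported on $\{0\}\cup F$ and $\|\mathbb Xw\|_2\le1$. Put $G=W^\top W=W^\top\mathbb X$. Then
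$$\|\Gamma_F-GB\|_{\max}=\|W^\top(\mathbb Z-\mathbb XB)\|_{\max}\le(1+\kappa)\eta\le2\kappa\eta.\tag{10}$$

If $b$ is supported on $A$, then $Wb=\mathbb X(b-w)$ for some $w$ supported on $\{0\}\cup F$. So $\|b\|_1\le\kappa\|Wb\|_2$. Together with $\|Wb\|_2^2\le\|b\|_1\|Gb\|_\infty$, this gives
$$\|b\|_1\le\kappa^2\|Gb\|_\infty.\tag{11}$$
Note also that $WBc=W(Bc)_A$ for every $c$.

*Estimating the signal space.* At the end of Step 2, $\|\Gamma_Fc_l\|_\infty\le2$ and $\|c_l\|_1\le2K/\sigma$. Put $b_l=(Bc_l)_A$. By (10), $\|\Gamma_Fc_l-Gb_l\|_\infty\le\zeta$. Then (11) gives $\|b_l\|_1\le3\kappa^2$, so $b_l$ is feasible in Step 3. Comparing objective values and using (9),
$$\|W(\tilde b_l-b_l)\|_2^2\le\frac{\delta^2}2+2(\tilde b_l-b_l)^\top(\Gamma_Fc_l-Gb_l)\le\frac{\delta^2}2+12\kappa^2\zeta\le\delta^2 .$$
With $V=W(b_1,\ldots,b_K)$, we obtain
$$\|(\hat V-V)t\|_2\le\sqrt K\,\delta\|t\|_2\qquad\text{for all }t\in\mathbb R^K.\tag{12}$$
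The ridge regression identity gives
$$D(v)^2=\min_t\big\{\|Wv-\hat Vt\|_2^2+K\delta^2\|t\|_2^2\big\}.\tag{13}$$

*Part (i).* Let $t$ attain the minimum in (13). By (12), $\|Wv-Vt\|_2\le\sqrt2\,D(v)$. But $Wv-Vt=\mathbb Xw$ for an admissible $w$ with $w_j=1$. By (6), its norm is at least $\sqrt{\phi/2}$. Hence $D(v)\ge\gamma$.

*Part (ii).* Rescale a contrast from (2). This gives $c$ with $\|c\|_1\le1/\sigma$ such that $v^*=(Bc)_A$ is $k$-sparse, has $\|v^*\|_\infty=1$, and has an entry equal to 1.

The entries of $G$ are bounded by one, so (10) yields $\|\Gamma_Fc\|_\infty\le k+1$. Also $\sigma\|c\|_\infty\le1$. The rows of $H$ are rows of $\Lambda$, so $t=Hc$ satisfies $\|t\|_\infty\le2k$.

Since $c=\sum_lt_lc_l$, we have $Wv^*=Vt$. Then (12) and (13) give
$$D(v^*)\le\sqrt{2K}\,\delta\|t\|_2\le3kK\delta .$$
Obtain $v^\circ$ by keeping the entry 1 and rounding the others toward zero on the grid. The function $D$ is a seminorm and $D(v)\le\|v\|_1$. Thus $D(v^\circ)\le3kK\delta+k\delta\le\theta\gamma/2$. ∎

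*Correctness.* On $\mathcal E$, Lemma 2(i) and induction show that only active covariates are added. For $k=1$, Lemma 2(ii) shows that every round adds one until none is left.

Let $k\ge2$. Two points at distance $x$ agree under one hash map with probability $E(1-|\xi|x/\gamma)_+$, where $\xi\sim N(0,1)$. This is at least $1-x/\gamma$. For $x\ge\gamma$ it is at most $(2\pi)^{-1/2}<1/2$.

With probability at least $2^{-k}$, the coloring allows $v^\circ$ to be written as $v'+v''$ from the two lists. This pair then agrees in all $m$ values with probability at least
$$(1-\theta/2)^m\ge2^{-\theta m}\ge(2L)^{-\theta}.$$
In that case the trial adds a covariate. So a round with $A\ne\emptyset$ fails with probability at most $p^{-2}$. There are at most $s\le p$ rounds, and Lemma 1 completes the probability bound.

*Running time.* Conditions (C3) and (5), with $\sigma\le R$, show that $s$, $k$, $1/\phi$, $1/\theta$ and $\log p$ are at most $n$, and that $\sigma\ge R/\sqrt n$.

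For each pilot fit, $t$ steps of entropic mirror descent give error at most $R\{2\log(2p+2)/t\}^{1/2}$ (Beck and Teboulle (2003)). So $4n$ steps, each of cost $O(np)$, suffice.

In Step 2, each replacement at least doubles $|\det H|$, by Cramer's rule. The determinant starts at $\sigma^K$. It never exceeds $(4R\sqrt K)^K$, because the entries of $\Lambda$ are bounded by $4R$. Hence there are $O(K\log n)$ replacements.

In Step 3, $t$ Frank–Wolfe steps, each of cost $O(np)$, give error $O(\kappa^4/t)$ (Jaggi (2013)). Therefore everything except the trials costs $p\,n^{O(1)}$. This settles $k=1$.

In a trial, each list has at most $L$ elements, and the agreeing pairs are enumerated after sorting. The expected number of agreeing pairs with $D\ge\gamma$ is at most $L^22^{-m}\le L$. At most one pair with $D<\gamma$ is examined. So a trial has expected cost $Ln^{O(1)}$, whether or not $\mathcal E$ holds. Multiplying by the numbers of trials and rounds, and using $L\le p^hn^{O(k)}$, proves the theorem. ∎

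*Proof of Corollary 1.* By Proposition 1(ii) we may take $\sigma=a_n\nu_n/\sqrt{sK}$. Then (5) holds for a sequence $\theta\to0$, and $n^{O(k)}=p^{o(1)}$. For $r=s$, take $k=\theta=1$. ∎

### S5 Proof of Theorem 3

Suppose that such an algorithm exists, and put $h=\lceil k/2\rceil\ge2$. We first solve the *planted* problem. There the $a_{i,j}$ are uniform, the indices $j_1,\ldots,j_k$ are independent and uniform, and $a_0\equiv\sum_ia_{i,j_i}$. The use of digits and carries follows Abboud, Lewi and Williams (2014).

*Step 1: digit vectors.* Put $\omega=\epsilon/(16k)$, and fix an integer $q$ with $\log k\le(\omega/4)\log q$. Let $N$ run through the powers of $q$, and set
$$p=kN+s-k,\qquad d_0=k\log_qN,\qquad d=\lceil(1+\omega)d_0\rceil .$$
Let $v_{i,j}\in\{0,\ldots,q-1\}^d$ consist of the $d_0$ base-$q$ digits of $a_{i,j}$, followed by $d-d_0$ new uniform digits. All these digits are independent and uniform, and they are independent of the planted indices.

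Let $w=\sum_iv_{i,j_i}$, added over the integers. Its first $d_0$ entries are determined by $a_0$ and the carries, each of which lies in $\{0,\ldots,k-1\}$. Each remaining entry has at most $kq$ values. So we can compute a list of at most $k^dq^{d-d_0}=O(N^{\epsilon/8})$ candidates that contains $w$.

*Step 2: the design.* Let $J$ be uniform on $\{1,\ldots,d\}$. Take as covariates the $kN$ variables $v_{i,j}(J)/q$, together with independent random signs $z_{k+1},\ldots,z_s$. The active covariates will be the $k$ planted variables and the signs. We claim that, with probability tending to one over the digits, (C2) holds with a constant $\phi$.

The signs are orthonormal and orthogonal to all other columns, so we may ignore them. Fix a set $S$ consisting of the planted digit vectors and at most $k$ others. For a unit vector $u=(u_0,u_S)$, put
$$g_u(t)=u_0+q^{-1}\sum_{j\in S}u_jv_j(t),\qquad t=1,\ldots,d .$$
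If $\max_{j\in S}|u_j|<1/(8k)$, then $\sum_{j\in S}|u_j|\le1/4$ and $|u_0|\ge3/4$. Hence $|g_u(t)|\ge1/2$ for all $t$.

Otherwise, condition on all digits except those with the largest coefficient. At most one of the $q$ values of that digit gives $|g_u(t)|<1/(16kq)$. These events are independent over $t$. So the probability that they occur for more than $(1-\omega/4)d$ values of $t$ is at most
$$2^dq^{-(1-\omega/4)d}\le q^{-(1-\omega/2)d}\le N^{-k(1+\omega/4)} .$$
Outside this event, the root mean square of $g_u$ is at least $\varrho=\sqrt\omega/(32kq)$.

The root mean square is $\sqrt{2k+1}$-Lipschitz in $u$. Take a union bound over the $O(N^k)$ sets $S$ and over a net of mesh $\varrho/(2\sqrt{2k+1})$, whose size does not depend on $N$. This proves the claim with $\phi=\varrho^2/4$. Fix digits for which it holds.

*Step 3: the response.* Label the planted covariates $1,\ldots,k$ and the signs $k+1,\ldots,s$. For $j\le s$, fix a nonzero, piecewise polynomial, twice continuously differentiable function $\psi_j$, supported in $(\tau_j,\tau_{j+1})$, with $0\le\psi_j\le1$ and $|\psi_j'|\le1/2$. For $\alpha\in[0,1]$, put
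$$\beta_{\tau,0}=\tau,\qquad\beta_{\tau,j}=1+\alpha\psi_j(\tau)\quad(1\le j\le k),\qquad\beta_{\tau,j}=\psi_j(\tau)\quad(k<j\le s).$$

The supports of the $\psi_j$ are disjoint. So $Q_\alpha(\tau)=X^\top\beta_\tau$ has derivative in $[1/2,3/2]$, and $\|\beta_\tau\|_1\le k+2$. Let $P_\alpha$ be the law of $(X,Q_\alpha(U))$, where $U$ is an independent uniform variable on $(0,1)$. It satisfies (1), (C1) and (C2), and $b_{\min}$ is bounded below by a constant.

The cell integrals of $1,\psi_1,\ldots,\psi_s$ are linearly independent, because only the first function is nonzero on the first cell and the others occupy distinct cells. The same is then true of their cumulative integrals. So there is $c_0>0$ such that, for all $y\in\mathbb R^s$,
$$\Big\|\sum_{j=1}^sy_jB_{j\cdot}\Big\|_2^2\ge c_0^2\Big\{\Big(\sum_{j\le k}y_j\Big)^2+\alpha^2\sum_{j\le k}y_j^2+\sum_{j>k}y_j^2\Big\}.$$
This gives $\mu_s\ge c_0\alpha$. Restricting to the subspace $y_1=\cdots=y_k$ gives $\mu_{s-k+1}\ge c_0$. Hence, for $\alpha=c_1\nu_n$ with any fixed $c_1>0$, we have $P_\alpha\in\mathcal P_p$ for a suitable $c$ and all large $p$.

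*Step 4: removing the weak heterogeneity.* The functions $Q_\alpha$ and $Q_0$ agree at 0 and at 1. So the conditional densities $f_\alpha=1/(Q_\alpha'\circ Q_\alpha^{-1})$ and $f_0$ have the same support, on which they lie in $[2/3,2]$.

Moreover, $|Q_\alpha^{-1}-Q_0^{-1}|\le2\alpha$, $|Q_\alpha'-Q_0'|\le\alpha/2$, and $Q_0'$ is Lipschitz with a constant free of $X$. Thus $|f_\alpha-f_0|=O(\alpha)$, and $\chi^2(P_\alpha,P_0)\le C_2\alpha^2$ for a constant $C_2$. Choose $c_1$ so that $2C_2c_1^2\le\epsilon/8$. The likelihood ratio of the $2n$ observations then has second moment at most $p^{\epsilon/8}$ under $P_0$.

Stop the screening algorithm at four times its bound on expected time. By Markov's inequality, it still succeeds under $P_\alpha$ with probability at least $1/4$. By the Cauchy–Schwarz inequality, it succeeds under $P_0$ with probability at least $p^{-\epsilon/8}/16$.

*Step 5: solving the planted problem.* Under $P_0$,
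$$Y=U+w(J)/q+\sum_{j>k}z_j\psi_j(U).$$
So data from $P_0$ can be generated from $w$ without knowing the planted indices.

For each candidate for $w$, generate $\lceil16p^{\epsilon/8}\rceil$ independent datasets and run the stopped algorithm on each. Search each output of size at most $p^{1-\epsilon}$ for a solution of the congruence. Sorting and matching partial sums does this in time $p^{(1-\epsilon)h+o(1)}$.

For the correct candidate, some output contains the planted indices with probability at least $1-1/e$. Allowing for the exceptional digits of Step 2, a solution is found with probability at least $1/2$ for large $N$. The total time is
$$O(p^{\epsilon/4})\big\{p^{1+o(1)}+p^{h-\epsilon}+p^{(1-\epsilon)h+o(1)}\big\}=O(N^{h-\epsilon/2}).$$

*Step 6: from planted to uniform instances.* This step is standard; see Agrawal et al. (2024). Let $\mathcal N$ be the number of solutions. The planted law has density $\mathcal N$ with respect to the uniform law.

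Under the uniform law, the $N^k$ events that a given tuple is a solution are pairwise independent, and each has probability $N^{-k}$. So $E\mathcal N^2\le2$. By the Cauchy–Schwarz inequality, the procedure of Step 5 solves a uniform instance with probability at least $(1/2)^2/2=1/8$. This holds for all large powers $N$ of $q$, which contradicts $\mathrm H_k$. ∎
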